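# Multi-Task Off-Policy Learning from Anonymous Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction logs often do not say which user produced each record. Hong et al. (2022) bound the suboptimality of multi-task off-policy learning in a hierarchical Gaussian model when every record has a task label, and leave logs without labels open. We determine how far anonymous records can improve on their guarantees. Consider $m=d^\beta$ tasks in dimension $d$, with $\beta$ not an integer, isotropic features, and signal-to-noise ratio $\rho\to0$. The critical number of anonymous records is $N_*=m^2d\rho^{-k}$, where $k=\lceil\beta\rceil+1$. With $o(N_*)$ of them, no algorithm improves on an oracle that knows the hyper-parameter and reads only the labeled records. At the scale $N_*$, we compute the exact limit of the optimal Bayesian suboptimality, which can be discontinuous. Far above this scale, and for $\beta>1$, the number of labeled records needed per task falls from order $d/\rho$ to a sharp threshold of $2\log(m)/\rho$. We also prove a finite-sample lower bound for arbitrary features.

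## 1 Introduction

A recommender system serves many users with similar but distinct preferences, and its policies are usually learned from logs. Hong et al. (2022) model each user as a contextual bandit task whose parameter is drawn around a shared hyper-parameter. The error bound for their algorithm HierOPO has two parts. The *hyper-parameter term* decreases with data from any task. The *task term* decreases only with records known to come from the task itself, and it remains even for OracleOPO, which is told the hyper-parameter.

In practice, identifiers are deleted and users are not signed in. A small labeled log then comes with a much larger anonymous one. Hong et al. name missing task labels as a direction for future work. Anonymous records clearly help in estimating the hyper-parameter. The harder question is whether they can reduce the task term. An infinite anonymous log reveals the unordered list of task parameters, which is more than OracleOPO knows. We ask when this advantage begins and how large it is.

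We give three answers. First, we prove a finite-sample lower bound that limits the gain over OracleOPO for every feature map and every algorithm (Theorem 1). Second, for isotropic features in high dimension, we find the exact limit of the high-probability objective of Hong et al. (Theorem 2). This shows that the sample scale in Theorem 1 is tight, and gives an exchange rate between anonymous and labeled records. Third, we find the sharp number of labeled records needed when the anonymous log is large (Theorem 3). Our results are statistical, and we do not claim a polynomial-time algorithm.

## 2 Setting

**Notation.** We write $[m]=\{1,\dots,m\}$. Vectors and tensors carry the Euclidean inner product and norm. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

We use the linear Gaussian model of Hong et al. with isotropic priors. The hyper-parameter is $\mu_*\sim\mathcal N(0,\sigma_q^2I_d)$. Task $s\in[m]$ has parameter $\theta_s=\mu_*+\sigma_0\xi_s$, where the $\xi_s\sim\mathcal N(0,I_d)$ are independent. In task $s$, action $a\in[K]$ in context $x$ has reward $Y\sim\mathcal N(\phi(x,a)^\top\theta_s,\sigma^2)$, where $\|\phi(x,a)\|\le1$. We set
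$$\rho=\frac{\sigma_0^2}{\sigma_0^2+\sigma^2},\qquad b=\frac{\sigma_q^2}{\sigma_0^2}.$$

The dataset $\mathcal D=(\mathcal L,\mathcal U)$ consists of context–action–reward records. The labeled log $\mathcal L$ has $n$ records from each task. The anonymous log $\mathcal U$ has $N$ records, whose tasks are drawn independently and uniformly and then erased. Contexts are i.i.d. All tasks share one logging policy, since otherwise the action could disclose the label.

The value of a policy $\pi$ is $V(\pi;\theta)=v_\pi^\top\theta$, where $v_\pi=\mathbb E[\phi(X,\pi(X))]$. Let $\kappa=\sup_\pi\|v_\pi\|\le1$. The suboptimality in task $s$ is
$$\Delta_s(\pi)=\sup_{\pi'}V(\pi';\theta_s)-V(\pi;\theta_s).$$
For $\delta\in(0,1)$, the optimal value of the objective of Hong et al. is
$$\varepsilon_*(\delta)=\inf\{\varepsilon:\ \mathbb P(\Delta_s(\pi)\le\varepsilon\mid\mathcal D)\ge1-\delta\text{ for some policy }\pi\}.$$

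## 3 Algorithm

### 3.1 Posterior Greedy Policy

Our upper bounds hold for the policy
$$\hat\pi_s(x)=\arg\max_a\ \phi(x,a)^\top\hat\theta_s,\qquad \hat\theta_s=\mathbb E[\theta_s\mid\mathcal D].$$
It minimizes the expected suboptimality (Aouali et al., 2025). The posterior is now a mixture of $m^N$ Gaussians, so the closed forms behind HierOPO do not apply.

The following intuition guides the analysis. Anonymous rewards are noisy measurements of the moment tensors $\sum_z\xi_z^{\otimes j}$, and the signal in order $j$ is proportional to $\rho^j$. Order $j$ has about $d^j$ entries, while there are $md$ unknowns. Orders with $d^j\ll md$ therefore say almost nothing about a single task, however accurately they are measured. The first order with enough entries determines the value of the log.

### 3.2 Alternative Designs

Our baseline $\pi_s^{\rm or}$ is greedy with respect to $\mathbb E[\theta_s\mid\mu_*,\mathcal L]$. This is OracleOPO with no pessimism. It has the lowest expected suboptimality among all policies computed from $(\mu_*,\mathcal L)$. These include HierOPO, FlatOPO, and OracleOPO, run on the labeled log with any confidence width.

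## 4 Finite-Sample Analysis

Our first result needs no assumption on coverage or on the feature distribution.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for $\rho\le1/36$. For every integer $k\ge1$ and every policy $\pi_s$ computed from $(\mu_*,\mathcal D)$,*
$$\mathbb E\Delta_s(\pi_s)\ \ge\ \mathbb E\Delta_s(\pi_s^{\rm or})-C\kappa\sigma_0\sqrt{\underbrace{\binom{d+k-1}{k-1}\frac{k\log(1/\rho)}{m}}_{\text{Low-order term}}+\underbrace{\frac{N(9\rho)^k}{m^2}}_{\text{High-order term}}}\,.$$

*Proof.* See Appendix A.1. We reveal the moments of order below $k$, bound the information that each record adds to them, and divide the total among the $m$ tasks. ∎

For example, fix $d$ and the model variances, and take $k=\lceil\log N\rceil$. As $m\to\infty$, the gain over the oracle vanishes whenever $\log N=o(m^{1/(d+1)})$.

## 5 High-Dimensional Analysis

We now obtain exact answers for a spherical version of the synthetic benchmark of Hong et al.

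**Assumption 1.** A context consists of $K\ge2$ independent uniform unit vectors, and $\phi(x,a)$ is the $a$-th of them. The logging policy always takes action 1, which is equivalent to uniform logging.

For $n\gg d+\log m$, the coverage assumption of Hong et al. then holds with $\gamma=(1-o(1))/K$, with high probability. Our lower bounds are thus not caused by poor coverage.

**Assumption 2.** As $d\to\infty$, the ratio $b$ is fixed, $\rho\to0$ with $\log(1/\rho)=O(\log d)$, and $\log m/\log d\to\beta$ for some non-integer $\beta>0$.

This includes the usual normalization, where the noise and the parameter norms are of constant order and $\rho\asymp1/d$. From now on,
$$k=\lceil\beta\rceil+1,\qquad N_*=m^2d\,\rho^{-k},$$
so that $d^{k-2}\ll m\ll d^{k-1}$.

**Theorem 2.** *Under Assumptions 1 and 2, let $n\rho/d\to\ell\in(0,\infty)$ and $N/N_*\to\lambda\in[0,\infty)$. Suppose that*
$$\Psi(x)=\lambda x^k+\ell x+x+\log(1-x)$$
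*has a unique maximizer $q$ on $[0,1)$. Then for every fixed $\delta\in(0,1)$,*
$$\frac{\varepsilon_*(\delta)}{\kappa\sigma_0\sqrt d}\ \longrightarrow\ \sqrt{b+1}-\sqrt{b+q}\qquad\text{in probability}.$$
*The ratio $\Delta_s(\hat\pi_s)/(\kappa\sigma_0\sqrt d)$ has the same limit in probability.*

*Proof.* Appendix A.2 first shows that the anonymous log is as informative as one Gaussian observation of $\sum_z\xi_z^{\otimes k}$. It then separates the tasks in that observation, and finally converts information into suboptimality. ∎

Since $\max\Psi$ is convex in $\lambda$ and in $\ell$, uniqueness fails for at most countably many values of either one when the other is fixed. At $\ell=0$, the maximizer leaves zero when $\lambda$ passes
$$\lambda_k=\inf_{0<x<1}\frac{-x-\log(1-x)}{x^k}.$$
Our last result treats far smaller labeled logs.

**Theorem 3.** *Under Assumptions 1 and 2, let $\beta>1$ and $n\rho/\log m\to c\in(0,\infty)$.*

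*(a) If $c>2$ and $N/N_*\to\infty$, then $\mathbb E\Delta_s(\hat\pi_s)=o(\kappa\sigma_0\sqrt d)$.*

*(b) If $c<2$, or if $\limsup N/N_*<\lambda_k$, then every policy $\pi_s$ computed from $(\mu_*,\mathcal D)$ satisfies*
$$\mathbb E\Delta_s(\pi_s)\ge\kappa\sigma_0\sqrt d\,\big(\sqrt{b+1}-\sqrt b-o(1)\big).$$

*Proof.* Appendix A.3 recovers an approximate list of the task parameters from $\mathcal U$, and determines when $\mathcal L$ can select from that list. ∎

The bound in (b) is the suboptimality of acting greedily on $\mu_*$, with no personalization. For $c<2$, it holds for every $N$.

### 5.1 Discussion

**Exchange rate.** With $n$ labeled records, the oracle corresponds to $q/(1-q)=n\rho/d$. The maximizer in Theorem 2 satisfies $q/(1-q)=\ell+k\lambda q^{k-1}$. The whole dataset is therefore asymptotically worth
$$n_{\rm eff}=n+\frac Nm\cdot\frac{k(\rho q)^{k-1}}{m}$$
labeled records per task. Each task produces about $N/m$ anonymous records. Erasing the label of a record thus multiplies its value by $k(\rho q)^{k-1}/m$.

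**A staircase in the number of tasks.** The scale $N_*$ gains a factor $1/\rho$ whenever $m$ passes a power of $d$. For $\rho\asymp1/d$, a fully labeled log becomes useful at $md^2$ records. An anonymous log becomes useful at $m^2d^3$ records when $\beta<1$, at $m^2d^4$ when $1<\beta<2$, and so on. Taking $\rho=1/m$ and $\beta$ large shows that no fixed polynomial in $(m,d,1/\rho)$ is enough. In particular, no algorithm attains the bounds of Hong et al. with anonymous records counted toward the task sample size, even after a polynomial loss.

**Phase transition.** We have $\lambda_2=1/2$ and $\lambda_3\approx1.456$. As $\ell\to0$, the transition at $\lambda_k$ is continuous for $k=2$ and discontinuous for $k\ge3$. For $k=3$, $q$ jumps from $0$ to about $0.645$.

**Improvement over the oracle.** OracleOPO needs $n\gg d/\rho$ for its relative suboptimality to vanish. With a large anonymous log, $(2+o(1))\log(m)/\rho$ labeled records are necessary and sufficient. The labeled sample size can thus be reduced by a factor of order $d/\log m$, and no further.

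## 6 Related Work

**Off-policy optimization.** The model, objective, and baselines come from Hong et al. (2022). Petrik et al. (2024) improve their single-task bound, and Aouali et al. (2025) analyze greedy policies under structured priors. Shi et al. (2023) prove lower bounds for learning from randomly perturbed sources. In all of these works, the origin of each record is known.

**Mixtures without labels.** Our anonymous log is a sample from a mixture of linear regressions. Efficient algorithms for such mixtures include Diakonikolas and Kane (2020) and the recent arXiv:2612.50967. Kong et al. (2020) estimate the span of the components and use it for few-shot learning, which parallels our case $k=2$. The relative value of labels goes back to Castelli and Cover (1996).

The closest lower bound is that of Romanov et al. (2022), who also use mutual information. For Gaussian mixtures with $m$ random centers at high noise, they show that losing the labels costs a diverging factor, with bounds of order up to $\sqrt{\log m/\log\log m}$. In the regression model, we identify this factor as $m\rho^{1-k}$ and find the exact risk. We know of no earlier result that does so. The role of the first informative moment is familiar from orbit recovery (Bandeira et al., 2023), and a staircase in the degree appears in kernel regression (Ghorbani et al., 2021). The constant 2 in Theorem 3 matches Gaussian database alignment (Dai et al., 2019), and our converse is an area argument of the kind used in coding theory.

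**Spiked tensors.** The rank-one information formula is due to Lesieur et al. (2017), and we use the version of Chen et al. (2022). The constants $\lambda_k$ are the rank-one thresholds (Jagannath et al., 2020). Reductions from higher rank to rank one appear in Barbier et al. (2024) and Morsi and Rahman (2026). Lemma 8 is a statement of this kind. We treat it as a tool and prove the version that we need. Lemma 5 is a Lindeberg replacement, in the spirit of channel universality (Krzakala et al., 2016).

## 7 Conclusions

Anonymous records can reduce the task term of Hong et al., but only once there are about $m^2d\rho^{-k}$ of them. We found the exact suboptimality at this scale, and the number of labels that remains necessary above it. Exact limits remain open for integer $\beta$, for constant $\rho$, and for the window $\lambda_k\le N/N_*=O(1)$ in Theorem 3. We also do not know how much of the gain is achievable in polynomial time.

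## A Appendix

We rescale so that $\sigma_0=1$, and write $\Xi=(\xi_z)_{z\in[m]}$ and $u_z=\xi_z/\sqrt d$. Unless stated otherwise, we condition on $\mu_*$ and subtract its contribution from all observations. Each occurrence of $Z$ is fresh standard Gaussian noise.

We use two facts about Gaussian channels. Let $X\in\mathbb R^D$ have finite moments, let $\mathcal F$ be any other observations, and put $\Sigma_t=\operatorname{cov}[X\mid\mathcal F,\sqrt tX+Z]$ and $e(t)=\mathbb E\operatorname{tr}\Sigma_t$. Then
$$I(X;X+Z\mid\mathcal F)\le\tfrac D2\log(1+e(0)/D)\le\tfrac12e(0),\tag{1}$$
$$\tfrac{d}{dt}I(X;\sqrt tX+Z\mid\mathcal F)=\tfrac12e(t),\qquad e'(t)=-\mathbb E\|\Sigma_t\|_F^2.\tag{2}$$
Inequality (1) is the Gaussian capacity bound. For (2), see Guo et al. (2005) and Payaró and Palomar (2009).

### A.1 Proof of Theorem 1

Suppose first that the logged feature $\phi$ has unit norm, with an arbitrary law. An anonymous record is equivalent to $R=(\phi,y)$, where $y=\sqrt\rho\,\phi^\top\xi_S+\sqrt{1-\rho}\,Z$ and $S$ is uniform. Let $\nu$ be the law of $(\phi,y)$ when $y$ is an independent standard Gaussian. Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $R$ given $\Xi$, relative to $\nu$, is
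$$f=\frac1m\sum_zL(\phi^\top\xi_z,y),\qquad L(g,y)=\sum_{j\ge0}\rho^{j/2}h_j(g)h_j(y).$$
Thus $f=1+\sum_{j\ge1}f_j$, where
$$f_j=\frac{\rho^{j/2}}m\,h_j(y)\sum_zh_j(\phi^\top\xi_z).$$
In this subsection, $\|\cdot\|_p$ is the norm of $L^p(\mathbb P\otimes\nu)$. We have $\|f_j\|_2^2=\rho^j/m$. Given $\phi$, the function $f_j$ is a Gaussian polynomial of degree $2j$, so hypercontractivity gives
$$\|f_j\|_4^2\le(9\rho)^j/m.\tag{3}$$

We reveal the low-order moments through $M=(M_\alpha)_{1\le|\alpha|<k}$, where $\alpha$ is a multi-index, $h_\alpha$ is the product Hermite polynomial, and
$$M_\alpha=m^{-1/2}\sum_zh_\alpha(\xi_z)+\rho^{k/2}Z.$$
By (1), adding $M$ to any observations increases their information about $\Xi$ by at most
$$\tfrac12\tbinom{d+k-1}{k-1}\log(1+\rho^{-k}).\tag{4}$$

We also define a *Gaussian record* $R'=f_k+Z$. Here $f_k$ is viewed as a vector in the finite-dimensional subspace $\{h_k(y)p(\phi):\deg p\le k\}$ of $L^2(\nu)$.

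**Lemma 4.** *Let $\rho\le1/36$ and $\tau^2=(9\rho)^k/m$. Let $\mathcal F$ be observations that include $M$ and are independent of $R,R'$ given $\Xi$. Then both $I(\Xi;R\mid\mathcal F)$ and $I(\Xi;R'\mid\mathcal F)$ equal*
$$\tfrac12\|f_k-\mathbb E[f_k\mid\mathcal F]\|_2^2+O(\sqrt\rho\,\tau^2),$$
*with a universal implied constant.*

*Proof.* For $R'$, use (2) together with $|e'(t)|\le\|f_k\|_4^4\le\tau^4$ and $\tau^2\le9\rho$.

For $R$, expand $h_j(\phi^\top\xi)=\sum_{|\alpha|=j}c_\alpha(\phi)h_\alpha(\xi)$, where $\sum_\alpha c_\alpha(\phi)^2=1$. For $j<k$, substituting $M_\alpha$ in this expansion estimates $f_j$. The error is $\rho^{(j+k)/2}m^{-1/2}h_j(y)$ times a standard Gaussian. Summing these errors, and summing (3) over $j>k$, gives
$$f=(\text{a function determined by }M)+f_k+\text{rem},\qquad\|\text{rem}\|_4\le C\sqrt\rho\,\tau.$$
Let $\hat f=\mathbb E[f\mid\mathcal F]$. Conditional expectation is a contraction, so
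$$\|f-\hat f\|_4\le C\tau,\qquad\|f-\hat f\|_2^2=\|f_k-\mathbb E[f_k\mid\mathcal F]\|_2^2+O(\sqrt\rho\,\tau^2).\tag{5}$$
By Taylor's theorem, there is $\zeta$ between $f$ and $\hat f$ such that
$$I(\Xi;R\mid\mathcal F)=\mathbb E\int\Big(f\log\frac f{\hat f}-f+\hat f\Big)d\nu=\mathbb E\int\frac{(f-\hat f)^2}{2\zeta}\,d\nu.$$
The function $w(x)=\max\{x-1,1/x-1\}$ is nonnegative and convex, and $|1/\zeta-1|\le w(f)+w(\hat f)$. Jensen's inequality gives $\|w(\hat f)\|_2\le\|w(f)\|_2\le\|w(L)\|_2$. For independent standard Gaussians $g,y$, a Gaussian integral gives
$$\mathbb EL(g,y)^p=(1-\rho)^{(1-p)/2}\big(1-(1-p)^2\rho\big)^{-1/2}=1+O(\rho),\qquad p\in\{\pm1,\pm2\}.$$
Hence $\|w(L)\|_2^2\le\mathbb E(L-1)^2+\mathbb E(1/L-1)^2=O(\rho)$. By Cauchy–Schwarz, replacing $\zeta$ with $1$ costs $O(\sqrt\rho\,\tau^2)$. The claim now follows from (5). ∎

The chain rule, (4), and Lemma 4 give
$$I(\Xi;\mathcal U)\le\tfrac12\tbinom{d+k-1}{k-1}\log(1+\rho^{-k})+CN(9\rho)^k/m.\tag{6}$$
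A record with a shorter feature can be simulated from one with a unit feature in the same direction, by scaling the reward and adding noise. So (6) holds whenever $\|\phi\|\le1$.

Given $\mathcal L$, the $\xi_z$ are independent Gaussians with covariance at most $I_d$. By independence and symmetry,
$$mI(\xi_s;\mathcal U\mid\mathcal L)\le I(\Xi;\mathcal U\mid\mathcal L)\le I(\Xi;\mathcal U).$$
If $P$ is such a Gaussian and $Q$ is any law, the Donsker–Varadhan inequality with linear test functions gives $\|\mathbb E_Q\xi-\mathbb E_P\xi\|^2\le2\,\mathrm{KL}(Q\|P)$. Therefore
$$\mathbb E\big\|\mathbb E[\xi_s\mid\mathcal D]-\mathbb E[\xi_s\mid\mathcal L]\big\|^2\le2I(\Xi;\mathcal U)/m.$$
The best posterior expected value is a $\kappa$-Lipschitz function of the posterior mean. So the gain over $\pi_s^{\rm or}$ is at most $\kappa\sqrt{2I(\Xi;\mathcal U)/m}$, and (6) proves Theorem 1.

### A.2 Proof of Theorem 2

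Constants may now depend on $\beta,b,\ell,\lambda$ and on the fixed parameters $r,\eta$ below. Let
$$A=\sum_zu_z^{\otimes k},\qquad T=\sqrt{\lambda d}\,A+Z.$$

**Lemma 5.** *Let $\mathcal E$ be any observations independent of $\mathcal U$ and $T$ given $\Xi$. Then $I(\Xi;\mathcal U,\mathcal E)=I(\Xi;T,\mathcal E)+o(md)$.*

*Proof.* By (4), adding or removing $M$ changes the information by $O(d^{k-1}\log d)=o(md)$. With $M$ present, replace the $N$ records by Gaussian records one at a time. Apply Lemma 4 at each step, with $\mathcal F$ consisting of all other observations. The total change is $O(N\sqrt\rho\,\tau^2)=o(md)$. The $N$ Gaussian records are equivalent to the single observation $\sqrt Nf_k+Z$.

Polynomials of degree below $k$ on the sphere form a space of dimension $O(d^{k-1})$. By (1), discarding the corresponding component of this observation costs $o(md)$. Let $\Pi$ project onto symmetric traceless tensors, which represent the spherical harmonics of degree $k$. The remaining signal is
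$$\frac{\sqrt{N\rho^kd^k}}{m\sqrt{k!}}\,h_k(y)\,\langle\phi^{\otimes k},\Pi A\rangle.$$
For symmetric traceless $B$, Wick's formula and polar coordinates give
$$\mathbb E\langle\phi^{\otimes k},B\rangle^2=\frac{k!\,\|B\|^2}{d(d+2)\cdots(d+2k-2)}.$$
So the remaining observation is isometric to $\sqrt{\lambda_dd}\,\Pi A+Z$, where $\lambda_d\to\lambda$. The component $A-\Pi A$ lies in a space of dimension $O(d^{k-2})$, so adding it costs $o(md)$ by (1). Finally, $\mathbb E\|A-\mathbb EA\|^2=O(m)$, so by (2), replacing $\lambda_d$ with $\lambda$ also costs $o(md)$. ∎

Next we recall the formula for one task. Define
$$J(\lambda,r)=\frac{\lambda+r}2-\frac12\max_{0\le x<1}\{\lambda x^k+rx+x+\log(1-x)\}.$$

**Lemma 6.** *For $\lambda,r\ge0$, we have $d^{-1}I(\xi_1;\sqrt{\lambda d}\,u_1^{\otimes k}+Z,\sqrt r\,\xi_1+Z)\to J(\lambda,r)$.*

*Proof.* Suppose instead that the coordinates of $\xi_1$ are i.i.d. from a bounded law $P$ with second moment 1. Let $i_P(t)=I(\zeta;\sqrt t\zeta+Z)$ for $\zeta\sim P$. Theorem 1.1 of Chen et al. (2022), in the rank-one case and after rescaling, states that the limit is
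$$\frac{\lambda+r}2-\sup_{x\ge0}\Big\{\frac{\lambda x^k+rx}2+g_P(x)\Big\},\qquad g_P(x)=\inf_{t\ge0}\Big\{\frac{t(1-x)}2-i_P(t)\Big\}.$$
For the standard Gaussian, the corresponding function $g(x)$ is $0$ for $x<0$, is $\frac12(x+\log(1-x))$ on $[0,1)$, and is $-\infty$ for $x\ge1$.

To pass to the Gaussian, we use the continuity bound (cf. Wu and Verdú, 2012)
$$|I(X;X+Z)-I(X';X'+Z)|\le\|X-X'\|_{L^2}\max\{\|X\|_{L^2},\|X'\|_{L^2}\}.$$
It holds because, along $X_t=X+t(X'-X)$, the information has derivative $\mathbb E\langle X'-X,X_t-\mathbb E[X_t\mid X_t+Z]\rangle$. Take $P$ to be a truncated and rescaled Gaussian within $L^2$ distance $\epsilon$ of the Gaussian. Couple the coordinates independently. The squared $L^2$ distance between the two versions of $u_1^{\otimes k}$ is then at most $k\epsilon^2+o(1)$. So the normalized information changes by $O(\epsilon)+o(1)$. The same bound gives $g(x+2\epsilon)\le g_P(x)\le g(x-2\epsilon)$. Now let $\epsilon\to0$. ∎

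The next lemma shows that only a few tasks matter in any one direction. We call an event *overwhelming* if its failure probability is smaller than every inverse power of $d$.

**Lemma 7.** *Let $k\ge3$ and $\epsilon=d^{-a}$, where $0<a<\min\{1/16,(k-1-\beta)/2\}$. Let $p$ be a fixed monic polynomial of degree $k$ with standard Gaussian mean zero. Put*
$$F(u)=d^{-k/2}\sum_zp(\xi_z^\top u),\qquad S(u)=\{1\}\cup\{z:|\langle u_z,u\rangle|>\epsilon\}.$$
*On an overwhelming event, the following hold uniformly over unit vectors $u$. We have $|S(u)|\le d^{1/8}$, the Gram matrix of $(u_z)_{z\in S(u)}$ is $I+o(1)$ in operator norm, and*
$$F(u)=\sum_{z\in S(u)}\langle u_z,u\rangle^k+o(1).$$

*Proof.* On an overwhelming event, every entry of the Gram matrix of $u_1,\dots,u_m$ is within $d^{-1/4}$ of the identity. Any $d^{1/8}$ of these vectors then have Gram matrix $I+o(1)$, so their squared inner products with $u$ sum to at most $1+o(1)$. This forces $|S(u)|\le3\epsilon^{-2}\le d^{1/8}$ for large $d$.

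Let $p_d(x)=d^{-k/2}p(\sqrt d\,x)$, and let $\psi(x)$ be $p_d$ evaluated at $x$ clipped to $[-\epsilon,\epsilon]$. For $x=g/\sqrt d$ with $g$ standard Gaussian,
$$|\psi(x)|\le C\min\{\epsilon(1+g^2)/d,\ d^{-k/2}(1+|g|^k)\}.$$
Hence, for $t=d/(4C\epsilon)$,
$$\log\mathbb Ee^{\pm t(\psi-\mathbb E\psi)}\le\tfrac12t^2\,\mathbb E[\psi^2e^{t|\psi|}]=O(t^2d^{-k}).$$
The choice of $a$ gives $mt^2d^{-k}=o(d)$. For fixed $u$, Chernoff's bound therefore yields
$$\mathbb P\Big(\Big|\sum_z\psi(\langle u_z,u\rangle)-m\mathbb E\psi\Big|>\sqrt\epsilon\Big)\le e^{-\Omega(d^{1+a/2})}.$$
Gaussian tails give $m\mathbb E\psi=o(1)$. Also, $\psi$ is $O(1)$-Lipschitz. A union bound over a $1/(md)$-net of the sphere, of size $e^{O(d\log d)}$, shows that $\sum_z\psi(\langle u_z,u\rangle)=o(1)$ uniformly in $u$.

Outside $S(u)$, the terms $p_d$ and $\psi$ agree. Inside it, $p_d(x)-\psi(x)=x^k+O(d^{-1/2}+\epsilon^k)$. These errors sum to $o(1)$. ∎

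We now give each task two side observations,
$$O_z^r=\sqrt r\,\xi_z+Z,\qquad W_z^\eta=\sqrt{\eta d}\,u_z^{\otimes k}+Z.$$

**Lemma 8.** *For fixed $r,\eta\ge0$, we have $(md)^{-1}I(\Xi;T,O^r,W^\eta)\to J(\lambda+\eta,r)$.*

*Proof.* Let $I_1$ be the information about $\xi_1$ when all other tasks are known. Two Gaussian observations of $u_1^{\otimes k}$ combine into one, so $I_1/d\to J(\lambda+\eta,r)$ by Lemma 6. The chain rule and the independence of the tasks give
$$mI(\xi_1;T,O^r_1,W^\eta_1)\le I(\Xi;T,O^r,W^\eta)\le mI_1.$$
It remains to prove $I(\xi_1;T,O^r_1,W^\eta_1)\ge I_1-o(d)$.

Let $Z_T,Z_W,Z_O$ be the noises in these three observations, and let $P_0=\mathcal N(0,I_d/d)$. For $v,u\in\mathbb R^d$, define
$$\begin{aligned}H_v(u)={}&\sqrt d\,\langle\sqrt\lambda Z_T+\sqrt\eta Z_W,u^{\otimes k}\rangle+\sqrt{rd}\,\langle Z_O,u\rangle\\&+d(\lambda+\eta)\big(\langle v,u\rangle^k-\tfrac12\|u\|^{2k}\big)+dr\big(\langle v,u\rangle-\tfrac12\|u\|^2\big).\end{aligned}$$
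Then $I_1=\mathbb EH_{u_1}(u_1)-\mathbb E\log\Lambda$, where $\Lambda=\int e^{H_{u_1}}dP_0$ is the likelihood ratio of the one-task model against pure noise.

Put $\Gamma(u)=\sum_{z\ge2}(\langle u_z,u\rangle^k-\mathbb E\langle u_z,u\rangle^k)$. The function $H=H_{u_1}+\lambda d\,\Gamma$ is determined by $(T,O^r_1,W^\eta_1)$. Let $B$ be the ball of radius 2, and apply the Donsker–Varadhan inequality with test function $H\mathbf 1_B$. Since $\mathbb E[\Gamma(u_1)\mid u_1]=0$ and $u_1\in B$ overwhelmingly,
$$I(\xi_1;T,O^r_1,W^\eta_1)\ge\mathbb EH_{u_1}(u_1)-\mathbb E\log\Big(1+\int_Be^HdP_0\Big)-o(1).\tag{7}$$

For a unit vector $u$, let $\bar u$ be its projection onto the span of $(u_z)_{z\in S(u)}$. For $k\ge3$, Lemma 7 with $p(g)=g^k-\mathbb Eg^k$ gives
$$\langle u_1,u\rangle^k+\Gamma(u)\le\|\bar u\|^k+o(1),\qquad|\langle u_1,u\rangle|\le\|\bar u\|+o(1).\tag{8}$$
For $k=2$, take $S(u)=[m]$. Then (8) also holds overwhelmingly, because $m=o(d)$ makes the full Gram matrix $I+o(1)$.

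In each possible span, take a $1/d$-net of the sphere of radius $\|u_1\|$. Let $\mathcal W$ be the union of these nets. It depends only on $\Xi$, and $\log|\mathcal W|=o(d)$ in both cases. Choose $v\in\mathcal W$ closest to the direction of $\bar u$. By (8) and homogeneity,
$$H(u)\le\max_{v\in\mathcal W}H_v(u)+o(d)\qquad\text{for all }u\in B.$$

Let $X_v=\log(1+\int_Be^{H_v}dP_0)\ge0$. On the overwhelming event, the logarithm in (7) is at most $\max_{v\in\mathcal W}X_v+o(d)$. Given $\Xi$, rotation invariance shows that each $X_v$ has the law of $X_{u_1}$. Each is also an $O(\sqrt d)$-Lipschitz function of the noise. Gaussian concentration gives
$$\mathbb E\big[\max_vX_v\mid\Xi\big]\le\mathbb E[X_{u_1}\mid\Xi]+O\big(\sqrt{d\log|\mathcal W|}\big).$$
Since $\mathbb E[1/\Lambda]=1$, we have $\mathbb EX_{u_1}\le\mathbb E\log(1+\Lambda)\le\mathbb E\log\Lambda+1$. The failure event contributes $o(1)$, because $\sup_B|H|$ has a polynomially bounded second moment. So the right side of (7) is at least $I_1-o(d)$. ∎

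Lemmas 5 and 8 together give
$$(md)^{-1}I(\Xi;\mathcal U,O^r,W^\eta)\to J(\lambda+\eta,r).\tag{9}$$
By (2), the left side is Lipschitz in $r$, so (9) also holds along any convergent sequence of values of $r$. Since $q$ is unique, Danskin's theorem gives $\partial_rJ=(1-q)/2$ and the right derivative $\partial_\lambda J=(1-q^k)/2$ at $(\lambda,\ell)$. For the rest of this subsection, conditioning on $\mu_*$ is explicit and $O_z^r=\sqrt r\,\theta_z+Z$.

**Step 1: Estimation error.** Let $\Theta=(\theta_z)_z$, $\mathcal G_r=(\mathcal U,O^r)$, and $\mathcal F_r=(\mu_*,\mathcal G_r)$. Then
$$0\le I(\Theta;\mathcal G_r)-I(\Theta;\mathcal G_r\mid\mu_*)\le I(\mu_*;\Theta)=\tfrac d2\log(1+mb)=o(md).$$
Both informations are concave in $r$, and both converge to $J(\lambda,r)$ after division by $md$. Their derivatives therefore converge along any sequence $r\to\ell$. By (2) and symmetry, the minimum mean squared error for $\theta_s$ is $(1-q+o(1))d$, given either $\mathcal G_r$ or $\mathcal F_r$.

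**Step 2: The labeled log.** Let $G_z=\sigma^{-2}\sum\phi\phi^\top$, summed over the labeled records of task $z$. Its mean is $(\ell+o(1))I_d$, and $n/d\to\infty$. By sub-Gaussian covariance concentration, there is a sequence $\epsilon\to0$ with $\epsilon\ge d^{-1/2}$ such that $\max_z\|G_z-\ell I_d\|_{\rm op}\le\epsilon$ with probability $1-o(1)$. Condition on such features.

By (2), some $r\in[\ell+\epsilon,\ell+2\epsilon]$ has $\mathbb E\|\operatorname{cov}[\Xi\mid\mathcal F_r]\|_F^2\le md/\epsilon$. By symmetry, $\hat\Sigma=\operatorname{cov}[\xi_s\mid\mathcal F_r]$ then satisfies
$$\mathbb E\|\hat\Sigma\|_F^2\le d^{3/2}.\tag{10}$$
The labeled records of task $z$ are equivalent to $\theta_z+\mathcal N(0,G_z^{-1})$. By adding independent noise, we can generate $\mathcal L$ from $O^r$, and $O^{\ell-\epsilon}$ from $\mathcal L$. Use this coupling and include $\mathcal L$ in $\mathcal F_r$, which leaves that posterior unchanged.

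Put $\hat\xi=\mathbb E[\xi_s\mid\mathcal F_r]$ and $\theta^+=\mu_*+\hat\xi$. The estimation error given $\mathcal D$ lies between those given $\mathcal F_r$ and $\mathcal G_{\ell-\epsilon}$. Step 1 and the Pythagorean identity give
$$\mathbb E\|\theta^+-\hat\theta_s\|^2=o(d).\tag{11}$$

**Step 3: Concentration.** Let $\bar Q=\|\hat\xi\|^2/d$, so that $\mathbb E\bar Q\to q$. Let $Q=\langle\xi',\xi''\rangle/d$ for two independent draws from the posterior of $\xi_s$ given $\mathcal F_r$. By (1),
$$I(\Xi;W^\eta\mid\mathcal F_r)\le\tfrac12\eta md\,\big(1+o(1)-\mathbb EQ^k\big).$$
Comparing with (9) and letting $\eta\downarrow0$ gives $\limsup\mathbb EQ^k\le q^k$. By (10),
$$\mathbb E(Q-\bar Q)^2=d^{-2}\,\mathbb E\big[\|\hat\Sigma\|_F^2+2\hat\xi^\top\hat\Sigma\hat\xi\big]\to0.$$
All moments of $Q$ and $\bar Q$ are bounded, so $\limsup\mathbb E\bar Q^k\le q^k$. Since $\bar Q\ge0$ and $x^k$ is strictly convex on $[0,\infty)$, it follows that $\bar Q\to q$ in probability. The vector $\hat\xi$ is independent of $\mu_*$. Hence, in probability,
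$$\|\theta^+\|^2/d\to b+q,\qquad\|\theta_s\|^2/d\to b+1.\tag{12}$$

**Step 4: Suboptimality.** By rotation invariance, the greedy policy for a vector $\theta$ has $v_\pi=\kappa\theta/\|\theta\|$. Every policy determined by $\mathcal D$ therefore satisfies
$$\Delta_s(\pi)=\kappa\|\theta_s\|-v_\pi^\top\theta^+-v_\pi^\top(\theta_s-\theta^+).$$
Given $\mathcal D$, the last term has second moment at most $\kappa^2\mathbb E[\|\hat\Sigma\|_F\mid\mathcal D]$. This bound does not depend on $\pi$, and it is $o(\kappa^2d)$ in probability by (10). The term $v_\pi^\top\theta^+$ is at most $\kappa\|\theta^+\|$ for every $\pi$. For $\hat\pi_s$, it is at least $\kappa\|\theta^+\|-2\kappa\|\theta^+-\hat\theta_s\|$.

By Markov's inequality, an event of vanishing probability has posterior probability that tends to zero in probability. Both claims of Theorem 2 now follow from (11) and (12).

### A.3 Proof of Theorem 3

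We begin with selection from a list, in the model with known $\mu_*$.

**Lemma 9.** *Let $c>2$. Suppose that we are given at most $2m$ unit vectors, independent of the features and noise in $\mathcal L$. Suppose that one has inner product $1-o(1)$ with $u_s$, and all others have inner product at most $o(1)$. Then the labeled records of task $s$ identify the former with probability $1-o(1)$.*

*Proof.* Give $w$ the score $\sqrt{d/n}\sum_ty_t\phi_t^\top w$, and let $\hat G=\frac dn\sum_t\phi_t\phi_t^\top$. Given the features, the score is Gaussian with mean $\sqrt{n\rho}\,u_s^\top\hat Gw$ and variance at most $w^\top\hat Gw$. Since $n/\log m\to\infty$, Bernstein's inequality gives $u_s^\top\hat Gw=\langle u_s,w\rangle+o(1)$ and $w^\top\hat Gw=1+o(1)$ for all candidates at once. With probability $1-o(1)$, the correct score is $(\sqrt c+o(1))\sqrt{\log m}$ and all others are at most $(\sqrt2+o(1))\sqrt{\log m}$. ∎

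**Part (a).** We first remove the unknown hyper-parameter. Let $\bar\theta$ be the average task parameter, and let $\hat\mu$ be the average of $d\,\phi Y$ over half of $\mathcal U$. Then
$$\mathbb E\|\hat\mu-\bar\theta\|^2=O\big(d^2/(N\rho)\big)=o(1/m),$$
because $m\gg d$. Draw $\zeta\sim\mathcal N(0,I_d/m)$. The vectors $\theta_z-\bar\theta-\zeta$ are i.i.d. standard Gaussians. The joint law of the vectors $\theta_z-\hat\mu-\zeta$ differs from theirs by at most $\sqrt m\,\mathbb E\|\hat\mu-\bar\theta\|=o(1)$ in total variation. So we may center all remaining records at $\hat\mu+\zeta$ and work in the model with known $\mu_*$.

Let $F$ be as in Lemma 7, with $p=\sqrt{k!}\,h_k$, and condition on $\Xi$ in the event of that lemma. Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $k$ on the sphere. By Mehler's formula, each anonymous record gives an unbiased estimate of $F(u)$, namely
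$$\sqrt{k!}\;m\,(\rho d)^{-k/2}\,h_k(y)\,\mathcal K(\phi,u).$$
The second moment of $\mathcal K(\phi,u)$ is the dimension of the polynomial space, which is $O(d^k)$. Its $L^4$ and $L^2$ norms are comparable, by hypercontractivity on the sphere (Beckner, 1992). Also $\mathbb Eh_k(y)^4=O(1)$, because all $\|\xi_z\|\le2\sqrt d$. The estimate therefore has variance $O(m^2\rho^{-k})=O(N_*/d)$.

Take a $t$-net of the sphere with at most $(3/t)^d$ points. Apply the median-of-means estimator with $\lceil Cd\log(3/t)\rceil$ blocks. With probability $1-o(1)$, the error at every net point is $O(\sqrt{\log(3/t)N_*/N})$. This is $o(1)$ if $t\to0$ slowly enough.

By Lemma 7,
$$|F(u)|\le\max_z|\langle u_z,u\rangle|^{k-2}+o(1),$$
and $|F(u)|\ge1-o(1)$ whenever $u$ is within $t$ of some $\pm u_z/\|u_z\|$. Keep the net points where the estimate of $|F|$ exceeds a suitable threshold $1-o(1)$. Each kept point is within $o(1)$ of some $\pm u_z$, and each $\pm u_z$ has such a point. A maximal 1-separated subset thus contains exactly one candidate for each of these $2m$ vectors.

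Lemma 9 selects the candidate near $u_s$. This yields an estimate $\tilde\theta$ with $\|\tilde\theta-\theta_s\|=o(\sqrt d)$ in probability. Its greedy policy has suboptimality at most $2\kappa\min\{\|\theta_s\|,\|\tilde\theta-\theta_s\|\}$, whose mean is $o(\kappa\sqrt d)$. The policy $\hat\pi_s$ does at least as well in expectation.

**Part (b).** No policy has expected value above $\kappa\,\mathbb E\|\mu_*+\mathbb E[\xi_s\mid\mu_*,\mathcal D]\|$. It is therefore enough to show
$$\mathbb E\big\|\mathbb E[\xi_s\mid\mu_*,\mathcal D]\big\|^2=o(d).\tag{13}$$

Suppose that $\limsup N/N_*<\lambda<\lambda_k$. Enlarge the logs to $N=\lceil\lambda N_*\rceil$ and $n=\lceil\ell d/\rho\rceil$, which can only increase the left side of (13). Steps 1 and 2 of Appendix A.2 bound it by $(q+o(1))d$. At $\ell=0$, zero is the only maximizer of $\Psi$. So $q\to0$ as $\ell\downarrow0$ along values with a unique maximizer, and (13) follows.

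Suppose instead that $c<2$. Reveal $\mu_*$ and the unordered set $\mathcal R=\{\xi_1,\dots,\xi_m\}$. The anonymous log then adds no information. Let $\mathcal L_j$ contain $j$ labeled records per task, and let
$$e_j=d^{-1}\,\mathbb E\big\|\xi_s-\mathbb E[\xi_s\mid\mathcal R,\mathcal L_j]\big\|^2.$$
This sequence is nonincreasing and at most 1. By (1), the next record from every task adds at most $m\rho e_j/(2(1-\rho))$ to the information about $\Xi$.

Fix $c'>2$ and let $n'=\lceil c'\log(m)/\rho\rceil$. Given $\mathcal R$, the assignment of vectors to tasks is uniform over $m!$ possibilities. By Lemma 9, $\mathcal L_{n'}$ identifies the vector of any one task with probability $1-o(1)$. Applying Fano's inequality to each task gives
$$(1-o(1))\,m\log m\le I(\Xi;\mathcal L_{n'}\mid\mathcal R)\le\frac{m\rho}{2(1-\rho)}\big(n+(n'-n)e_n\big).$$
Thus $2\le c+(c'-c)\liminf e_n$. Letting $c'\downarrow2$ gives $e_n\to1$, which implies (13). ∎
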